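# Cooperation Is Bounded by Exploitability: The Limits of Payoff-Based Bargaining in Social Dilemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that bargains should cooperate with copies of itself, and it should give a clever opponent no reason to behave differently. We determine how far these aims are compatible for agents that see only their own actions and rewards, and that know neither the game nor the actions available to others. Suppose that in no finite social dilemma with rewards in $[-1,1]$ can an agent raise its long-run average reward by more than $\epsilon$ by abandoning the algorithm. We prove that the algorithm then cooperates at most a fraction $104\epsilon$ of the time in *every* finite dilemma with rewards in $[0,1]$. This is tight up to the constant. In general finite games, we show that the unexploitable algorithms are exactly those with no swap regret, even if an opponent is allowed the larger of its self-play reward and its Stackelberg value. Both results fail when actions and action sets are observed. Finally, for two-agent linear dilemmas with divisible contributions and bounded benefit-to-cost ratios, we characterize unexploitable cooperation and give a satisficing algorithm that attains the maximum in every symmetric game.

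## 1. Introduction

Repeated play lets agents trade favors, and so do better than a single play Nash equilibrium. For this reason, Stimpson and Goodrich (2003) asked that a learning algorithm (I) be Pareto efficient in self-play and (II) resist exploitation. They sought both from agents that know neither the game nor the possible actions of others. They proved that their satisficing algorithm probably learns to defect against constant defectors, and argued informally that clever agents are also unlikely to exploit it.

In this paper, we ask how much of (I) is available to *any* such algorithm when (II) means that a clever agent gains little by not using it. We obtain three answers.

1. **Social dilemmas.** If a clever agent gains at most $\epsilon$ in every finite dilemma with rewards in $[-1,1]$, then the frequency of cooperation is at most $104\epsilon$ in every finite dilemma with rewards in $[0,1]$ (Theorem 4.1). Cooperating blindly on a fixed schedule already achieves $\epsilon/2$. No scheme of aspirations, signals and punishments improves on this by more than a constant factor.
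2. **General games.** An algorithm is unexploitable in all finite games, in the sense of Section 3, if and only if it has no swap regret (Corollary 5.1). Its self-play then approaches the correlated equilibria of the single play game.
3. **Linear dilemmas.** Let two agents make divisible contributions, knowing that rewards are linear and that each benefit-to-cost ratio is at most $L$. When both ratios happen to equal $r>1$, the greatest unexploitable level of cooperation is exactly
$$\frac{\ln r+1-1/r}{\ln L+1-1/L},$$
and a satisficing algorithm attains it (Corollary 6.1).

The bounds place no restriction on memory, computation or convergence time.

## 2. Related Literature

Property (I) alone is well understood. Aspirations lead to cooperation in a class of $2\times2$ games (Karandikar et al., 1998) and to efficiency in coordination games (Chasparis et al., 2013). Other payoff-based rules are efficient in wider classes (Arieli & Babichenko, 2012; Marden et al., 2014).

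Brafman and Tennenholtz (2004) required the learning algorithms themselves to be in equilibrium, and showed that such equilibria need not exist under imperfect monitoring. Sugaya and Yamamoto (2020) prove a folk theorem for agents who learn an unknown state from generic signals.

Two results are closest to ours. Shah and Marden (2026) prove that a payoff-based algorithm that maximizes total reward in all interdependent games admits a profitable deviation in some game. This leaves room for other bargaining solutions, for partial cooperation, and for cooperation in selected games. Theorem 4.1 excludes all of these in social dilemmas.

The second is that no swap regret is sufficient (Deng et al., 2019) and necessary (Mansour et al., 2022) for holding every opponent to its Stackelberg value; see also (Arunachaleswaran et al., 2025). That benchmark counts mutual cooperation in the prisoner's dilemma as exploitation, so it excludes bargaining by definition. Our benchmark lets the opponent keep all it would earn in self-play, and it is compatible with full cooperation when actions are observed.

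We borrow four ideas. Feeding an algorithm false rewards is the deviation used by Shah and Marden. Undetectable deviations are central to (Lehrer, 1992). Rewarding an opponent with the learner's regret is due to Mansour et al. The representation of robust trading rules as mixtures of fixed prices, which we rederive in Section 6, is due to Hagerty and Rogerson (1987).

## 3. Social Dilemmas and Clever Agents

Fix $N\ge2$. In a finite game, agent $i$ has a finite nonempty action set $A_i$ and receives a deterministic reward $R_i(\mathbf u)$ from the joint action $\mathbf u$. The game is a *social dilemma* if every agent has a strictly dominant action, called defection, and some joint action is strictly better for everyone than mutual defection. We call every other action cooperative. The game is *tie-free* if each $R_i$ is one-to-one.

An example is the multi-agent social dilemma (MASD) of Stimpson and Goodrich, in which $u_i\in\{0,\dots,M\}$, $1/N<k<1$, and
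$$R_i(\mathbf u)=\frac{\frac1N\sum_j u_j-ku_i}{M(1-k)}.$$
Their measure of performance, $\overline R$, is the average fraction of the resource that is contributed.

A *payoff-based algorithm* chooses each action, with private randomization, from the agent's own past actions and rewards. It may depend on $N$, on the agent's index, and on the number of the agent's own actions. It has no other information. A *clever agent* knows the game and the algorithm and sees past joint actions.

For any way of playing, let $\pi^T$ be the expected empirical distribution of the first $T$ joint actions. Write $R_i(\pi)$ for the expected reward under $\pi$. Define the *swap regret*, *fallback value* and *leader value* by
$$\mathrm{Reg}_i(\pi)=\max_{\phi:A_i\to A_i}\sum_{\mathbf u}\pi(\mathbf u)\big[R_i(\phi(u_i),\mathbf u_{-i})-R_i(\mathbf u)\big],$$
$$f_i=\max_{u_i}\min_{\mathbf u_{-i}}R_i(\mathbf u),\qquad \ell_i=\max\{R_i(\pi):\mathrm{Reg}_j(\pi)=0\text{ for all }j\ne i\}.$$
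A Nash equilibrium is feasible in the last maximum, so $\ell_i\ge f_i$. For two agents, conditioning on the follower's action shows that $\ell_i$ is the usual Stackelberg value.

**Definition.** An algorithm is *$\epsilon$-unexploitable* in a game if the following hold for each agent $i$.

(a) In self-play, $\liminf_T R_i(\pi^T_{\rm self})\ge f_i-\epsilon$.

(b) Whenever $i$ is clever and the others use the algorithm,
$$\limsup_T\Big[R_i(\pi^T)-\max\{R_i(\pi^T_{\rm self}),\ell_i\}\Big]\le\epsilon .$$

*Unexploitable* means $0$-unexploitable.

This is a weak requirement. If no clever agent gains more than $\epsilon$ over self-play, then both conditions hold. We also excuse rewards up to $\ell_i$, since these are consistent with the others simply best responding. In a tie-free game, an agent who knows the game can read the joint action from its own reward. There, every clever strategy is itself payoff-based.

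## 4. Cooperation Against Clever Agents

Let $\mathcal G$ be one of four classes: all finite games, all finite social dilemmas, or the tie-free members of either. In this section, fix a payoff-based algorithm that is $\epsilon$-unexploitable in every game of $\mathcal G$ with rewards in $[-1,1]$.

Let $z$ be the supremum of the upper long-run frequency with which a user of the algorithm plays actions that are strictly dominated by other pure actions. The supremum ranges over these games, over agents whose own rewards lie in $[0,1]$, and over all behavior of the other agents, including coordinated behavior. We will show that $z\le104\epsilon$.

### 4.1 The Idea of the Argument

Suppose that agent 2 can be induced to do a favor. A clever agent 1 who values the favor would obtain it, so by (b) the algorithm must obtain it too. We arrange that this requires a costly action. The algorithm can therefore be induced to pay a substantial cost.

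Next we make agent 2 value that payment. By (b) again, she must collect it in self-play. Now consider a larger game, in which agent 1 can produce all the old effects on agent 2 for free, and in which paying produces a better effect. A clever agent 1 can replay the old game at no cost, and agent 2 cannot tell. Self-play in the larger game must give him as much. But he still pays in self-play, so agent 2 must compensate him with more favors. After twelve such games, she does more favors than the definition of $z$ allows.

### 4.2 Two Lemmas

We use the following conventions.

*Tolerance.* Let $\kappa>0$ be small. We write $x\lesssim y$ if $x\le y+K\kappa$ for an absolute constant $K$.

*Games.* Each game we build has two active agents, renamed 1 and 2. Any others have one action each and share agent 1's rewards. The game is written $(P,Q)$, where $P$ and $Q$ are the reward tables of agents 1 and 2, and rows are actions of agent 1. Some rows are copied from earlier tables. All other entries are specified only to within $\kappa$, and we choose them so that no new ties arise. For a set $B$ of rows or $E$ of columns, $\pi(B)$ and $\pi(E)$ are marginal probabilities.

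*Limits.* Each proof considers finitely many plays, one after another. For each, we pass to a further subsequence of horizons along which $\pi^T$ converges, and work with the limit. Condition (b) then gives
$$R_i(\pi)>\ell_i+\epsilon\ \Longrightarrow\ R_i(\pi_{\rm self})\ge R_i(\pi)-\epsilon \tag{1}$$
whenever a clever agent $i$ produces $\pi$.

*Replay.* A user of the algorithm responds only to its own actions and rewards. Suppose that its opponent has actions giving it exactly the rewards that it faced in another game. A clever opponent can then use those actions to reproduce any play of that game, including self-play.

The basic table is as follows. Take a table $v:B\times A_2\to[0,1]$, a nonempty proper subset $E\subset A_2$, and a finite nonempty set $C$ of new rows. Let $Q^C$ equal $v$ on the rows in $B$. On the rows in $C$, its entries lie in $[-1,0)$. They are within $\kappa$ of $-1$ in the columns of $E$, and within $\kappa$ of $0$ elsewhere.

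**Lemma 4.1** *In any game $(P,Q^C)$ of $\mathcal G$ with rewards in $[-1,1]$, the self-play limit satisfies $\pi(E)\lesssim2\pi(B)+\epsilon$.*

**Proof.** A column outside $E$ guarantees agent 2 at least $-\kappa$. By (a),
$$-\epsilon\lesssim Q^C(\pi)\lesssim\pi(B)-\pi(C\times E)\le2\pi(B)-\pi(E).\qquad∎$$

Now suppose that $z>5\epsilon$. Choose a game, an agent (renamed 2), a behavior of the others and a subsequence along which strictly dominated actions have limiting frequency at least $z-\kappa$. Let $B$ be the set of joint actions of the others, $v$ agent 2's table, and $E$ her set of strictly dominated actions.

Each action in $E$ is strictly dominated by one outside $E$, so it remains strictly dominated in $Q^C$. Likewise, a strictly dominant action in $v$ remains strictly dominant in $Q^C$.

Choose two tables for agent 1 on $(B\cup C)\times A_2$, with entries in $[0,1]$ and within $\kappa$ of the values
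$$P_0^C\approx\mathbf 1[u_2\in E],\qquad P^C\approx\tfrac13+\tfrac23\mathbf 1[u_2\in E]-\tfrac13\mathbf 1[u_1\in B]. \tag{2}$$
In each, make one row of $C$ strictly dominant. In both $(P_0^C,Q^C)$ and $(P^C,Q^C)$, everyone strictly prefers any joint action in $B\times E$ to any in $C\times(A_2\setminus E)$. Hence both games are social dilemmas if the original game is, and both belong to $\mathcal G$.

**Lemma 4.2** *Let $z>5\epsilon$, and let $\kappa$ be small enough in terms of $z$ and $\epsilon$. For every $C$, the self-play limit $\rho^C$ of $(P^C,Q^C)$ satisfies*
$$\rho^C(B)\gtrsim\eta:=\frac{z-7\epsilon}{3}.$$

**Proof.** If $\mathrm{Reg}_2(\pi)=0$ under $Q^C$, then $\pi(E)=0$. Thus $\ell_1\lesssim0$ under $P_0^C$, and $\ell_1\lesssim\frac13$ under $P^C$.

In $(P_0^C,Q^C)$, a clever agent 1 can replay the original behavior and earn $\gtrsim z$. By (1), the self-play limit $\pi'$ has $\pi'(E)\gtrsim z-\epsilon$. Agent 1's rewards lie in $[0,1]$ and the rows in $B$ are strictly dominated, so the definition of $z$ gives $\pi'(B)\le z$.

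In $(P^C,Q^C)$, a clever agent 1 can replay $\pi'$ and earn
$$\gtrsim\tfrac13+\tfrac13\big(2(z-\epsilon)-z\big)=\tfrac13+\tfrac13(z-2\epsilon).$$
This exceeds $\ell_1+\epsilon$ because $z>5\epsilon$. By (1) and (2),
$$2\rho^C(E)-\rho^C(B)\gtrsim z-5\epsilon .$$
By Lemma 4.1, the left side is $\lesssim3\rho^C(B)+2\epsilon$. ∎

### 4.3 Theorem

**Theorem 4.1** *Suppose that a payoff-based algorithm is $\epsilon$-unexploitable in every game of $\mathcal G$ with rewards in $[-1,1]$. Then $z\le104\epsilon$. In particular, in every social dilemma of $\mathcal G$ with rewards in $[0,1]$, each user of the algorithm cooperates with upper long-run frequency at most $104\epsilon$, whatever the others do.*

**Proof.** Suppose that $z>104\epsilon$, and put $d=\eta-15\epsilon$. Then $d>3\epsilon$.

*The games.* We build games $H_n=(P^{C_n},Q_n)$ for $n=1,\dots,12$. Let $C_1$ have one element, and let $D_1=\emptyset$. For $n\ge2$, choose $C_n$ with $|C_n|\ge|B\cup C_{n-1}|/\kappa$. Let $D_n$ consist of the $|B\cup C_{n-1}|$ rows of $C_n$ that are least likely under $\rho^{C_n}$. Then $\rho^{C_n}(D_n)\le\kappa$.

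Fix a column $b\notin E$. The table $Q_n$ has entries in $[0,1]$, with $b$ strictly best in every row, and is specified as follows.

- Entries in the rows of $B$ are within $\kappa$ of $n/12$.
- Entries in the rows of $C_n\setminus D_n$ are within $\kappa$ of $(n-1)/12$.
- The rows of $D_n$ are an exact copy of the whole table $Q_{n-1}$.

By induction, every entry in a row of $C_n$ is at most $(n-1)/12+\kappa$. Both agents have strictly dominant actions, and both strictly prefer $B\times E$ to mutual defection. Thus $H_n$ is a social dilemma in $\mathcal G$. Let $\pi_n$ be its self-play limit.

*Agent 1 pays in every game.* The rows of $B$ are strictly dominated, so $\ell_2\lesssim(n-1)/12$. Agent 1's table is $P^{C_n}$, so a clever agent 2 can replay $\rho^{C_n}$. By Lemma 4.2 and the choice of $D_n$, she earns $\gtrsim(n-1+\eta)/12$. This exceeds $\ell_2+\epsilon$ because $\eta>12\epsilon$. In self-play she earns $\lesssim(n-1+\pi_n(B))/12$. Hence (1) gives
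$$\pi_n(B)\gtrsim\eta-12\epsilon. \tag{3}$$

*Agent 2's favors grow.* We claim that $2\pi_n(E)\gtrsim nd$. In $H_1$ we have $f_1\gtrsim\frac13$, so (a), (2) and (3) give
$$2\pi_1(E)\gtrsim\pi_1(B)-3\epsilon\gtrsim d.$$
For $n\ge2$, a clever agent 1 can use the rows of $D_n$ to replay the self-play of $H_{n-1}$. These rows lie outside $B$, so he earns $\gtrsim\frac13+\frac23\pi_{n-1}(E)$. By induction this is $\gtrsim\frac13+\frac d3$. Since $\ell_1\lesssim\frac13$ and $d>3\epsilon$, it exceeds $\ell_1+\epsilon$. Now (1), (2) and (3) give
$$2\pi_n(E)\gtrsim2\pi_{n-1}(E)+\pi_n(B)-3\epsilon\gtrsim2\pi_{n-1}(E)+d,$$
which proves the claim.

*Conclusion.* In $H_{12}$, agent 2's rewards lie in $[0,1]$ and the actions in $E$ are strictly dominated. Therefore
$$2z\ge2\pi_{12}(E)\gtrsim12d=4z-208\epsilon .$$
For small $\kappa$, this contradicts $z>104\epsilon$. ∎

Take $\mathcal G$ to be all finite social dilemmas. The theorem then gives $\overline R\le104\epsilon$ in the long run in every MASD whose rewards are rescaled to $[0,1]$, for all $N$, $M$ and $k$.

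## 5. General Games

Many games have no dominated actions. We now show that the restriction applies to them as well.

We use one published result. For a known horizon $T$ and a known reward range, there is a payoff-based algorithm with $\mathrm{Reg}_i(\pi^T)\to0$ as $T\to\infty$, uniformly over the behavior of the others (Blum & Mansour, 2007). Restarting it in epochs of growing length, with rewards clipped to a slowly growing range, gives a single algorithm with this property in every finite game. We call it the *no-swap-regret algorithm*.

### 5.1 Theorem

**Theorem 5.1** *Under the hypothesis of Theorem 4.1, in every game of $\mathcal G$ with rewards in $[0,1]$, each user $i$ of the algorithm has $\limsup_T\mathrm{Reg}_i(\pi^T)\le633\epsilon$, whatever the others do.*

**Proof.** In a social dilemma, swap regret is at most the frequency of cooperation. We may therefore take $\mathcal G$ to be all games or all tie-free games.

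Suppose that agent 2, with table $v:B\times A_2\to[0,1]$, has regret $\delta>6\epsilon$ at a limit $\pi_0$, attained by the map $\phi$. Join $a$ to $\phi(a)$ whenever the two differ. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Among the actions moved by $\phi$, some color class $E$ accounts for at least $\delta/3$ of the regret, and $\phi(E)\cap E=\emptyset$. Put
$$X(\beta,a)=\mathbf 1[a\in E]\,\big(v(\beta,\phi(a))-v(\beta,a)\big),$$
so that $X(\pi_0)\ge\delta/3$.

Let $C$ contain one twin $\beta'$ of each $\beta\in B$, and set $X(\beta',a)=X(\beta,a)$. Give agent 2 the table $Q^C$. Give agent 1 a table with entries in $[0,1]$, within $\kappa$ of $(1+X)/2$, in which each $\beta'$ strictly dominates $\beta$.

Consider replacing $a$ by $\phi(a)$ for $a\in E$. In the rows of $B$, this gains agent 2 exactly $X$. In the rows of $C$, it gains her at least $1-2\kappa\ge X-2\kappa$. Hence $\mathrm{Reg}_2(\pi)=0$ implies $X(\pi)\lesssim0$, and so $\ell_1\lesssim\frac12$.

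A clever agent 1 replays $\pi_0$ and earns $\gtrsim\frac12+\frac\delta6$, which exceeds $\ell_1+\epsilon$. Let $\pi$ be the self-play limit. By (1), Lemma 4.1 and $\pi(B)\le z\le104\epsilon$,
$$\tfrac\delta3-2\epsilon\lesssim X(\pi)\le\pi(E)\lesssim2\pi(B)+\epsilon\le209\epsilon .$$
Letting $\kappa\to0$ gives $\delta\le633\epsilon$. ∎

**Corollary 5.1** *A payoff-based algorithm is unexploitable in every finite game if and only if $\mathrm{Reg}_i(\pi^T)\to0$ for each user $i$, in every finite game and against every behavior of the others. In that case, every limit point of self-play is a correlated equilibrium.*

**Proof.** For necessity, take a game with rewards in $[-H,H]$. Apply Theorem 5.1 with $\epsilon=0$ to the algorithm that first transforms each reward $x$ into $H(2x-1)$.

For sufficiency, vanishing regret gives (a). If all agents but $i$ have vanishing regret, then every limit point is feasible in the definition of $\ell_i$, which gives (b). Finally, a distribution at which every agent has zero swap regret is a correlated equilibrium. ∎

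### 5.2 Tightness and the Role of Observation

**Proposition 5.1** *For each $\epsilon\in(0,1]$, some payoff-based algorithm is $\epsilon$-unexploitable in every finite game with rewards in $[-1,1]$, and has $\overline R\to\epsilon/2$ in self-play in every MASD.*

**Proof.** Play the highest-numbered action on a fixed set of rounds of density $\epsilon/2$. Run the no-swap-regret algorithm on the other rounds. In the long run, a user earns at least $(1-\epsilon/2)f_i-\epsilon/2\ge f_i-\epsilon$. A clever agent earns at most $(1-\epsilon/2)\ell_i+\epsilon/2\le\ell_i+\epsilon$. In the MASD, contributions outside the fixed set have vanishing frequency. ∎

The next result shows that the obstacle comes from the agents' lack of information, since our definition of exploitation is otherwise compatible with full cooperation.

**Proposition 5.2** *If agents know all action sets and observe joint actions, then some algorithm is unexploitable in every finite game and has $\overline R\to1$ in self-play in every MASD. It needs no prior knowledge of rewards.*

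**Proof.** Let $\mathbf u^*$ consist of everyone's highest-numbered action. The agents follow a schedule that visits each joint action once and then repeats $\mathbf u^*$. After the tour, each agent knows its own rewards. Agent $i$ objects, by playing another action, if $R_i(\mathbf u^*)<f_i$. This inequality cannot hold for an agent with only one action. At the first departure from the schedule, everyone switches to the no-swap-regret algorithm.

Condition (a) holds whether or not anyone objects. Up to $o(T)$ in total, a clever agent $i$ earns $R_i(\mathbf u^*)$ per round before the switch and at most $\ell_i$ per round in expectation after it. If nobody would object, $R_i(\mathbf u^*)$ is its self-play reward. If another agent objects, the switch occurs in bounded time. If only $i$ would object, then $R_i(\mathbf u^*)<f_i\le\ell_i$. Thus (b) holds.

In the MASD, $R_i(\mathbf u^*)=1>0=f_i$, so nobody objects. ∎

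## 6. Satisficing in a Linear Dilemma

Prior knowledge can partly replace observation. Consider the two-agent MASD with individual weights on the selfish and group goals and with a divisible resource. After a constant is dropped, the rewards are
$$R_i=b_iu_j-c_iu_i,\qquad u_i\in[0,1],\quad b_i,c_i>0,$$
where $j$ is the other agent. Put $r_i=b_i/c_i$. Both agents can gain over mutual defection exactly when $r_1r_2>1$.

Fix $L>1$, and let $\mathcal D_L$ be the class of these games with $r_1,r_2\le L$. The agents know the class but not the parameters. Here $f_i=\ell_i=0$, so an algorithm is unexploitable exactly when no clever agent gains over self-play in the long run.

### 6.1 The Algorithm

Call a function $g:(1/L,L)\to[0,\infty)$ *admissible* if
$$p\,g(p)\text{ is nonincreasing},\quad p^2g(p)\text{ is nondecreasing},\quad \int g\,dp\le1,\quad\int p\,g\,dp\le1 .$$
Extend $g$ by zero outside its domain. For $r_1r_2>1$, define
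$$X_1(r_1,r_2)=\int_{1/r_2}^{r_1}p\,g(p)\,dp,\qquad X_2(r_1,r_2)=\int_{1/r_2}^{r_1}g(p)\,dp, \tag{4}$$
and set $X_1=X_2=0$ otherwise. Thus the agents trade a little at every exchange rate $p$ that benefits both. Figure 1 gives the algorithm.

> To *quit* is to contribute $0$ forever.
>
> 1. In rounds 1 and 2, agent 1 contributes $1$ and then a private uniform $\xi_1\in[0,1]$, while agent 2 contributes $0$. In rounds 3 and 4, the roles are reversed.
> 2. Agent $i$ records its reward as $-\hat c_i$ in the round where it contributes $1$, and as $\hat b_i$ in the round where $j$ should contribute $1$. It quits unless $\hat c_i>0$, the ratio $\hat r_i=\hat b_i/\hat c_i$ lies in $(0,L]$, and its reward for contributing $\xi_i$ was $-\hat c_i\xi_i$.
> 3. In round 5, agent $i$ contributes $\hat r_i/L$. From its reward $R$, it computes $\tilde r_j=1+LR/\hat b_i$. It quits unless $\tilde r_j\in(0,L]$.
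> 4. Agent $i$ evaluates (4) at the ratios $\hat r_i$ and $\tilde r_j$, and sets its aspiration to $\alpha_i=\hat b_iX_j-\hat c_iX_i$.
> 5. It contributes $X_i$ for as long as its reward is at least $\alpha_i$, and quits otherwise.

*Figure 1. A satisficing algorithm for $\mathcal D_L$.*

Below we write $r=r_1$ and $q=1/r_2$.

**Lemma 6.1** *For every admissible $g$, the algorithm of Figure 1 is unexploitable throughout $\mathcal D_L$. In self-play, its contributions are (4) from round 6 onward.*

**Proof.** In self-play all estimates are exact. From round 6, the two rewards are
$$c_1\int_q^\infty(r-p)_+\,g(p)\,dp\qquad\text{and}\qquad b_2\int_0^r(p-q)_+\,g(p)\,dp. \tag{5}$$

Let $j$ be clever, and let it contribute $w$ and $w'$ in agent $i$'s two trial rounds. Agent $i$'s test succeeds only if $w'=w\xi_i$, which has probability zero when $w>0$. So almost surely either $i$ quits, or $\hat c_i=c_i$ and $\hat b_i=\sigma b_i$ for some $\sigma\in(0,1]$. In the second case, $j$ must contribute at least $\sigma X_j$ to satisfy $i$, where $X_j$ is evaluated at $i$'s estimates.

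If $j=2$, then agent 1 uses the ratio $\sigma r$. Whatever agent 2 announces, her reward in a round that satisfies agent 1 is at most
$$b_2\int_0^{\sigma r}(p-\sigma q)_+\,g(p)\,dp=b_2\int_0^r(p-q)_+\,\sigma^2g(\sigma p)\,dp .$$
If $j=1$, the corresponding bound is
$$c_1\int_{q/\sigma}^\infty(r-\sigma p)_+\,g(p)\,dp=c_1\int_q^\infty(r-p)_+\,\sigma^{-1}g(p/\sigma)\,dp .$$
For $p\in(1/L,L)$, admissibility gives $\sigma^2g(\sigma p)\le g(p)$ and $\sigma^{-1}g(p/\sigma)\le g(p)$. Neither bound therefore exceeds (5). After $i$ quits, $j$ earns at most zero. Hence $j$ can beat self-play in at most six rounds. ∎

### 6.2 Theorem

We now show that no other pattern of cooperation is possible. Time averages need not converge, so we take limits along an arbitrary fixed free ultrafilter on the horizons. These agree with ordinary limits whenever the latter exist.

**Theorem 6.1** *Suppose that a payoff-based algorithm is unexploitable throughout $\mathcal D_L$, and fix $c_1,c_2$. There is an admissible $g$ such that the limiting expected average contributions in self-play are given by (4) for all $r_1,r_2<L$ with $r_1r_2>1$.*

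**Proof.** Let $x(r,q)$ and $y(r,q)$ be the limiting contributions of agents 1 and 2. Their rewards, divided by $c_1$ and $b_2$ respectively, are
$$U=ry-x\ge0,\qquad V=x-qy\ge0 .$$
Thus $U+V=(r-q)y$, and $U=V=0$ when $r=q$.

*False rewards.* A clever agent 1 can run the algorithm as though his ratio were $r'$. Hence
$$U(r,q)\ge U(r',q)+(r-r')\,y(r',q).$$
So $U$ is convex in $r$ with subgradient $y$. Similarly, $V$ is convex in $q$ with subgradient $-y$. It follows that $y$ is nondecreasing in $r$ and nonincreasing in $q$, hence measurable. On the triangle $1/L<q<r<L$,
$$U(r,q)=\int_q^ry(s,q)\,ds,\qquad V(r,q)=\int_q^ry(r,s)\,ds. \tag{6}$$

Apply $\partial_r\partial_q$ to $U+V=(r-q)y$ in the sense of distributions. The left side gives $y_q-y_r$, and the right side gives $y_q-y_r+(r-q)y_{rq}$. Hence $y_{rq}=0$ on the triangle.

On each rectangle $\{q<s<r\}$, with $s$ fixed, we therefore have $y=F(r)-G(q)$ almost everywhere. Here $F$ and $G$ are nondecreasing and are unique almost everywhere up to a common constant. Any two of these rectangles overlap, so the normalization $F(L-)=0$ gives one pair $F,G$ for the whole triangle.

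Substituting (6) into $U+V=(r-q)y$ gives $\int_q^r(F-G)=0$. Thus $F=G$ almost everywhere, and for almost all $(r,q)$,
$$U=\int_q^r(r-p)\,dF(p),\qquad V=\int_q^r(p-q)\,dF(p). \tag{7}$$

*Diluted contributions.* Let $\sigma\le1$, with $(r,q)$ and $(\sigma r,\sigma q)$ both in the triangle. In the game $(r,q)$, agent 2 can replay the self-play of $(\sigma r,\sigma q)$ by multiplying each of her contributions by $\sigma$. In the game $(\sigma r,\sigma q)$, agent 1 can replay the self-play of $(r,q)$ in the same way. Neither gains, so
$$V(r,q)\ge V(\sigma r,\sigma q),\qquad U(\sigma r,\sigma q)\ge\sigma U(r,q).$$
Consequently, for each $h>1$,
$$\frac{2V(hq,q)}{(h-1)^2}\text{ is nondecreasing in }q,\qquad\frac{2U(hq,q)}{q(h-1)^2}\text{ is nonincreasing in }q .$$

Let $h\downarrow1$ through values for which (7) holds at $(hq,q)$ for almost all $q$. For a smooth $\varphi$ with compact support in $(1/L,L)$,
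$$\int\varphi(q)\frac{2V(hq,q)}{(h-1)^2}\,dq=\int\!\!\int_{p/h}^p\frac{2\varphi(q)(p-q)}{(h-1)^2}\,dq\,dF(p)\ \longrightarrow\ \int\varphi(p)\,p^2\,dF(p).$$
Likewise, the second family of functions converges to $p\,dF(p)$. A distributional limit of monotone functions is a monotone function, because the sign of the derivative is preserved. Hence $dF=g(p)\,dp$, with $p^2g$ nondecreasing and $pg$ nonincreasing.

Now $F$ is continuous. Since $y$ is monotone in each variable, $y=F(r)-F(q)$ everywhere on the triangle. Then (6) gives $x=ry-U=\int_q^rp\,g(p)\,dp$. The two integral bounds on $g$ follow from $x,y\le1$. ∎

### 6.3 The Greatest Level of Cooperation

Let $\psi(r)=\ln r+1-1/r$.

**Corollary 6.1** *Suppose that a payoff-based algorithm is unexploitable throughout $\mathcal D_L$. In self-play in a symmetric game with ratio $r\in(1,L]$, its upper long-run mean contribution is at most $\psi(r)/\psi(L)$. One instance of Figure 1 attains this value for all such $r$ simultaneously.*

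**Proof.** The bound is trivial at $r=L$. For $r<L$, apply Theorem 6.1 and substitute $p\mapsto1/p$ on $(1/r,1)$. The mean contribution is
$$m(r)=\frac12\int_{1/r}^r(1+p)g(p)\,dp=\int_1^rW(p)\,\psi'(p)\,dp,\qquad W(p)=\frac{p^2g(p)+p^{-1}g(1/p)}2 .$$
Admissibility makes $W$ nondecreasing, so $m/\psi$ is nondecreasing. For $r<r'<L$ this gives $m(r)/\psi(r)\le1/\psi(r')$. Let $r'\uparrow L$. The resulting bound holds along every ultrafilter, and so holds for the upper limit.

For attainment, take $g(p)=\min\{p^{-1},p^{-2}\}/\psi(L)$. This function is admissible, with both integrals equal to $1$, and it has $W=1/\psi(L)$. ∎

In the two-agent MASD, $r=1/(2k-1)$. Stimpson and Goodrich's choice $k=0.6$ gives $r=5$. With divisible contributions and $L=100$, the best unexploitable value of $\overline R$ is about $0.43$. It falls like $1/\ln L$ as $L$ grows, and it is zero if the ratios have no known bound.

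## 7. Discussion

We have shown that payoff-based learners in unrestricted social dilemmas can cooperate only in proportion to how much they can be exploited. An agent that does not see its partner's actions cannot tell the partner's best effort from a cheap imitation of a weaker partner. Observing actions removes the difficulty. Knowing that a two-agent game is linear, with bounded ratios, removes part of it, and satisficing then obtains all the cooperation that is available.

These results do not contradict the theorem of Stimpson and Goodrich about constant defectors. Nor do they limit an algorithm that is asked only to protect its fallback value. They concern the stronger demand that clever agents have little to gain. That demand is made across a class of games, so the dilemma in which a cooperative algorithm is exploited may differ from the one in which it cooperates.

Several questions remain. The constants $104$ and $633$ have not been optimized. The proof of Theorem 4.1 uses the agents' ignorance of how many actions others have, and we have not determined what that knowledge would allow. The algorithm of Figure 1 requires exact rewards, and the greatest unexploitable level of cooperation in linear dilemmas with three or more agents is left open.
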